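# Short Capacity Proofs for Gaussian Convolution Memories

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convolution memory holds $k$ pairs of vectors in one vector of dimension $n$. For disjoint pairs taken from $m$ independent Gaussian vectors, Plate bounded the probability of any recognition error by $m^2e^{-n/(16(k+2))}$, treating the decoding signals as normal. This paper replaces his case analysis by one conditioning step. The step gives a short derivation of his bound under the same approximation. If the cue and probe are made unitary at retrieval, it gives a short proof with no approximation, valid for all $n$, $k$ and $m$, with 13 in place of 16. For Plate's unmodified signal, the bound is shown to hold without approximation when $n$ is at most a small constant times $(k+2)^2$, and to fail for sufficiently large $n$ when $k$ and $m$ are fixed.

## I Introduction

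Convolution lets a memory bind two vectors without forming their outer product. It was used in the psychological models of Metcalfe Eich [7] and Murdock [8], and its circular form underlies Plate's Holographic Reduced Representations [9]. Bindings are stored by adding them together, so they interfere, and one needs to know how many can share a trace.

Plate's answer [9, Section IX and Appendix B] is the capacity bound

$$k>\frac{n}{16\ln(m^2/q)}-2,\qquad\text{equivalently}\qquad q<m^2e^{-n/(16(k+2))}.\tag{1}$$

Here $k$ disjoint pairs are taken from $m$ Gaussian vectors of dimension $n$, and $q$ is the probability of at least one recognition error. His argument sorts the decoding signals into six classes. It assembles their variances from a table of convolution products, discards terms of order $1/n^2$, and treats every signal as normally distributed.

Most later analyses either keep a normal approximation or study a different memory. Frady, Kleyko and Sommer [2] refine the approximate theory, and Velasquez Olivera, Thomas and Saad [11] bound the information in a trace under a Gaussian noise model. Thomas, Dasgupta and Rosing [10] prove finite-dimensional bounds for sums of random codewords. Clarkson, Ubaru and Yang [1] do so for architectures based on sign vectors and sparse binary vectors. I know of no derivation of (1) other than Plate's.

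In this paper I use one observation in place of the six classes: every interfering pair has a member that does not appear in the query. Once the other vectors are fixed, the interference is exactly normal. This gives (1) in a few lines under Plate's approximation. The approximation cannot simply be removed, because for his signal (1) is false in very high dimensions. However, a proof of about half a page gives (1) with no approximation and for all parameters, using the same vectors and the same trace, if the cue and probe are made unitary.

The ingredients have precedents. Conditioning on one factor of a dot product is standard, and is used for addition memories in [10]. Plate introduced unitary vectors and noted that they reduce noise [9, Sections VIII.C and XI]. Ganesan et al. [4] project Gaussian vectors to unitary ones before encoding. Applying that projection only at retrieval is the phase-only matched filter of Horner and Gianino [5].

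Section II describes the memory and the conditioning step. Section III states the capacity results, and Section IV compares the arguments. The two short proofs are in Appendices A and B. Appendix C, on which neither depends, treats Plate's signal without approximation.

## II Convolution memories

### II.A Storing and recognizing pairs

The following setting, which is Plate's, is assumed throughout.

- There are $m$ *items* in $\mathbb R^n$, with all elements drawn independently from $\mathrm N(0,1/n)$.
- There are $k\ge1$ stored pairs, chosen without reference to the values of the vectors. No item is used twice, so $m\ge2k$.
- The *trace* $\mathbf t$ is the sum of $\mathbf a\circledast\mathbf b$ over the stored pairs, where $\circledast$ is circular convolution.
- A *query* is an unordered pair of items, the cue $\mathbf u$ and the probe $\mathbf v$. The two may be equal.
- A query is accepted if its signal exceeds a threshold, and $q$ is the probability that at least one query is answered wrongly.

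Let $\mathbf u^*$ be the involution of $\mathbf u$, with $u^*_\ell=u_{-\ell}$ and subscripts taken modulo $n$. Plate's signal is

$$s=(\mathbf u^*\circledast\mathbf t)\cdot\mathbf v=\mathbf t\cdot(\mathbf u\circledast\mathbf v).$$

There are $m(m+1)/2\le\frac34m^2$ queries. By the union bound, for any $\beta$,

$$\text{if each query errs with probability less than }\tfrac43e^{-\beta},\text{ then }q<m^2e^{-\beta}.\tag{2}$$

### II.B Items in the frequency domain

Capital letters denote Fourier coefficients, $X_j=\sum_\ell x_\ell e^{-2\pi\mathrm i j\ell/n}$. Convolution multiplies these coefficients and involution conjugates them. Because the vectors are real, only the frequencies $0\le j\le n/2$ are needed, and every sum over $j$ has this range.

Put $d_j=1$ at the *real* frequencies, namely $0$ and (for even $n$) $n/2$. Put $d_j=2$ at the remaining, *complex* frequencies. Then

$$\sum_jd_j=n,\qquad n\,\mathbf x\cdot\mathbf y=\sum_jd_j\operatorname{Re}(X_j\overline{Y_j}).$$

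The coefficients of an item are independent, since their real and imaginary parts are dot products of a spherical Gaussian vector with orthogonal cosine and sine vectors. Each $X_j$ is a standard real or complex normal variable, with density proportional to $e^{-d_j|z|^2/2}$. The moments $\mathrm E|X_j|^p$ for $p=1,2,4,6$ are

$$\sqrt\pi/2,\ 1,\ 2,\ 6\quad\text{(complex)},\qquad\sqrt{2/\pi},\ 1,\ 3,\ 15\quad\text{(real)}.$$

A vector is *unitary* if all its coefficients have modulus one. Convolution with a unitary vector preserves Euclidean length. I write $\mathbf x^\circ$ for the real unitary vector with coefficients $X_j/|X_j|$, which exists almost surely for every item.

### II.C Why one case is enough

Fix a query. Let $\delta=1$ if it is a stored pair and $\delta=0$ otherwise. Separate the trace into the queried pair and the *crosstalk* $\mathbf c$:

$$\mathbf t=\delta\,\mathbf u\circledast\mathbf v+\mathbf c,\qquad\mathbf c=\sum_{i=1}^r\mathbf a_i\circledast\mathbf b_i,\qquad r=k-\delta.$$

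Each pair in $\mathbf c$ has two distinct members and differs from the query. It therefore has a member other than $\mathbf u$ and $\mathbf v$, which we label $\mathbf b_i$. No item is used twice, so the $\mathbf b_i$ are independent of one another and of $\mathbf u,\mathbf v,\mathbf a_1,\dots,\mathbf a_r$.

Let $\mathbf w$ be any vector determined by $\mathbf u$ and $\mathbf v$. We have $(\mathbf a_i\circledast\mathbf b_i)\cdot\mathbf w=\mathbf b_i\cdot(\mathbf a_i^*\circledast\mathbf w)$ and $|\mathbf a_i^*\circledast\mathbf w|=|\mathbf a_i\circledast\mathbf w|$. Hence, given $\mathbf u$, $\mathbf v$ and the $\mathbf a_i$,

$$\mathbf c\cdot\mathbf w\sim\mathrm N\Big(0,\ \frac1n\sum_{i=1}^r|\mathbf a_i\circledast\mathbf w|^2\Big).\tag{3}$$

This holds however the query overlaps the stored pairs. If $\mathbf w$ is unitary, the variance is $\frac1n\sum_i|\mathbf a_i|^2$, in which $\mathbf w$ no longer appears.

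## III The capacity of convolution memories

### III.A Under the normal approximation

The first result is the statement that Plate derives.

**Theorem 1.** *Replace each signal $s$ by a normal variable with the same mean and variance, allowing any dependence between queries. With threshold $1/2$, inequality (1) holds for all $n$, $k$ and $m$.*

The proof, in Appendix A, keeps the terms of order $1/n^2$.

### III.B With a unitary cue and probe

Keep the items and the trace as they are, and decode with

$$s^\circ=\big((\mathbf u^\circ)^*\circledast\mathbf t\big)\cdot\mathbf v^\circ=\mathbf t\cdot(\mathbf u^\circ\circledast\mathbf v^\circ).$$

Retrieval is still one correlation followed by a dot product. The vectors $\mathbf x^\circ$ can be computed once and kept in the item memory.

**Theorem 2.** *With signal $s^\circ$ and threshold $\pi/8$, for all $n$, $k$ and $m$,*

$$q<m^2e^{-n/(13(k+2))},\qquad\text{that is,}\qquad k>\frac{n}{13\ln(m^2/q)}-2.$$

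This implies (1), and its proof in Appendix B uses no approximation.

### III.C Why the normal approximation is not always safe

The signal $s$ has degree four in the items, so a few large Fourier coefficients can dominate it. Its far tail is therefore heavier than a normal tail.

**Theorem 3.** *For the actual signal $s$, and all $n$, $k$ and $m$, the following hold.*

*(a) With any fixed threshold, $q>e^{-6\sqrt n-8}$.*

*(b) There is an absolute constant $\gamma$ such that, with threshold $1/2$,*

$$q<m^2e^{-n/(16K)},\qquad K=\max\{k+2,\ \gamma\sqrt n\}.$$

By (b), inequality (1) is true for Plate's own test, with his constants, whenever $n\le(k+2)^2/\gamma^2$. By (a), it is false whenever $n\ge200^2(k+2)^2$ and $m\le e^k$. The restriction on $n$ thus has the right order of magnitude.

Part (a) also refutes (1) for any fixed $k$ and $m$ once $n$ is large enough. For example, with $k=1$, $m=3$ and $n=10^5$, inequality (1) asserts $q<e^{-2081}$, whereas $q>e^{-1906}$.

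## IV Discussion

Plate's analysis keeps track of whether the cue is stored, whether the probe is stored, and whether they coincide. Equation (3) covers all these possibilities at once. For Theorem 1 it then suffices to know the first three even moments of a normal variable. For Theorem 2 the overlaps play no role at all, and the crosstalk has an exact moment generating function. That proof needs no table of variances, central limit theorem or estimate of the error function.

Each positive result has a qualification. Theorem 1 assumes normality, as Plate does. Theorem 2 changes the read-out. Theorem 3(b) weakens the exponent for large $n$, and I have not computed $\gamma$. Theorem 3(a) shows that some qualification is unavoidable. The counterexamples above involve extremely small probabilities, and they do not call Plate's numerical estimates into question. Repeated items, correlated items and nested structures are not treated here.

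## V Conclusion

In a memory of disjoint pairs of Gaussian vectors, the crosstalk is conditionally normal. This fact gives Plate's capacity bound in a few lines under his approximation. With a unitary cue and probe, it gives a short and exact proof of a stronger bound for all parameters.

## Appendix A. A lower bound for capacity under the normal approximation

This appendix proves Theorem 1. Write $ns=\sum_j(G_j+Z_j)$, where

$$G_j=\delta d_j|U_jV_j|^2,\qquad Z_j=d_j\operatorname{Re}(C_j\overline{U_jV_j}).$$

Different frequencies are independent. As in (3), given $\mathbf u$, $\mathbf v$ and the $\mathbf a_i$,

$$Z_j\sim\mathrm N\Big(0,\ d_j\sum_i|A_{ij}U_jV_j|^2\Big).\tag{4}$$

Hence $\mathrm Es=\delta$, and $\operatorname{var}(G_j+Z_j)=\operatorname{var}G_j+d_j\sum_i\mathrm E|A_{ij}U_jV_j|^2$.

Consider a complex frequency. Each expectation in the last sum is at most 2, unless $\mathbf a_i=\mathbf u=\mathbf v$, in which case it is 6. That exception occurs for at most one $i$. So if $\delta=0$, the variance divided by $d_j$ is at most $2k+4$. If $\delta=1$, the three items are always distinct, and this ratio is $6+(k-1)\le2k+4$.

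At a real frequency the same count gives $3k+12$ and $8+(k-1)$. There are at most two real frequencies, so

$$n^2\operatorname{var}s\le(2k+4)n+2(k+8)\le(2k+4)(n+3).\tag{5}$$

An error requires a deviation of $1/2$ from the mean in a specified direction. For a normal variable this has probability at most

$$\exp\Big(-\frac1{8\operatorname{var}s}\Big)\le\exp\Big(-\frac{n-3}{16(k+2)}\Big)<\frac43\exp\Big(-\frac n{16(k+2)}\Big).$$

Now apply (2). ∎

## Appendix B. A lower bound for capacity with a unitary cue and probe

This appendix proves Theorem 2. Put $\mathbf w=\mathbf u^\circ\circledast\mathbf v^\circ$ and $\lambda=\pi/(8(k+2))$. Then

$$s^\circ=\delta g+\mathbf c\cdot\mathbf w,\qquad ng=\sum_jH_j,\qquad H_j=d_j|U_jV_j|.$$

*The crosstalk.* Since $\mathbf w$ is unitary, (3) says that $n\,\mathbf c\cdot\mathbf w$ is conditionally centered normal with variance $n\sum_i|\mathbf a_i|^2$. This variance is a $\chi^2$ variable with $rn$ degrees of freedom. Therefore

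$$\mathrm E\,e^{\pm\lambda n\,\mathbf c\cdot\mathbf w}=(1-\lambda^2)^{-rn/2}\le e^{(r+1)n\lambda^2/2}.\tag{6}$$

The inequality uses $-\ln(1-x)\le x/(1-x)$ and $(r+1)\lambda^2\le1$. When $\delta=1$, the $\mathbf a_i$ are independent of $\mathbf u$ and $\mathbf v$, so (6) also holds conditionally on $\mathbf u$ and $\mathbf v$.

*The stored pair.* Suppose $\delta=1$. The $H_j$ are independent and nonnegative, with $\mathrm EH_j^2=d_j^2\le2d_j$. Their means are $d_j\pi/4$ at complex frequencies and $2/\pi>\pi/4-1/6$ at the at most two real ones. For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$, the usual device for lower tails of nonnegative sums [6]. It gives

$$\mathrm E\,e^{\lambda n(\pi/4-g)}\le\exp\Big(\frac{\lambda n\pi}4-\lambda\sum_j\mathrm EH_j+\frac{\lambda^2}2\sum_j\mathrm EH_j^2\Big)\le e^{\lambda/3+n\lambda^2}.\tag{7}$$

*The error probability.* An error implies $\delta(\pi/4-g)\pm\mathbf c\cdot\mathbf w\ge\pi/8$, with the minus sign when $\delta=1$. Since $2\delta+r+1\le k+2$, Markov's inequality with (6) and (7) bounds its probability by

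$$\exp\Big(\frac\lambda3-\frac{\lambda n\pi}8+\frac{(k+2)n\lambda^2}2\Big)=e^{\lambda/3}\exp\Big(-\frac{\pi^2n}{128(k+2)}\Big).$$

Finally, $e^{\lambda/3}<4/3$ and $128/\pi^2<13$, so (2) applies. ∎

## Appendix C. Bounds for Plate's signal without approximation

This appendix proves Theorem 3.

*Part (a).* Suppose first that the threshold is at least 2, and query a stored pair. Since $\mathrm E|\mathbf u\circledast\mathbf v|^2=1$, Markov's inequality gives $|\mathbf u\circledast\mathbf v|^2\le2$ with probability at least $1/2$. By (3), the crosstalk term is then nonpositive with conditional probability at least $1/2$. Hence $q\ge1/4$.

Suppose instead that the threshold is below 2, and take any unstored query. Let $h=(2n)^{1/4}$, and let $p$ be the probability that a standard normal variable exceeds $h$. The coefficients $U_0$, $V_0$ and $A_{1,0}$ all exceed $h$ with probability at least $p^3$, whether or not some of the items coincide. On that event, (3) makes $s$ conditionally centered normal with standard deviation at least $h^3/n=2/h$. So $s>2$ with conditional probability at least $p$, and $q\ge p^4$.

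Integrating the normal density over $[h,h+1]$ gives $p\ge e^{-(h+1)^2/2}/\sqrt{2\pi}>e^{-h^2-2}$. Therefore $q>e^{-6\sqrt n-8}$. ∎

*Part (b).* I use truncation, in the manner of Fuk and Nagaev [3], with the notation of Appendix A. Take $\gamma\ge6$, put $\lambda=1/(4K)$, and let $F_j$ be the event $|C_j|\le K$. All implied constants below are absolute.

First, $F_j$ rarely fails. Conditioning on $A_{ij}$ shows that

$$\mathrm E\,e^{\pm\operatorname{Re}(A_{ij}B_{ij})/2}=\Big(1-\frac1{4d_j^2}\Big)^{-d_j/2}\le(4/3)^{1/2},$$

and the same upper bound holds for the imaginary part. The coefficient $C_j$ is a sum of at most $K$ independent products of this kind. If $|C_j|>K$, then one of $\pm\operatorname{Re}C_j$, $\pm\operatorname{Im}C_j$ exceeds $K/\sqrt2$. Thus

$$\Pr(F_j\text{ fails})\le4(4/3)^{K/2}e^{-K/(2\sqrt2)}\le4e^{-K/5}.\tag{8}$$

Next, on $F_j$ we have $|\lambda Z_j|\le d_j|U_jV_j|/4$. By (4),

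$$\mathrm E\big[Z_j^4e^{d_j|U_jV_j|/4}\big]=3d_j^2\sum_{i,i'}\mathrm E\big[|A_{ij}A_{i'j}|^2\,|U_jV_j|^4\,e^{d_j|U_jV_j|/4}\big]=O(K^2).$$

Indeed, each summand depends only on $d_j$ and on which items coincide. Each is finite, even if $\mathbf u=\mathbf v$, because the exponent is at most $d_j(|U_j|^2+|V_j|^2)/8$ while the densities decay as $e^{-d_j|z|^2/2}$.

Negating all the $\mathbf b_i$ negates $Z_j$ and preserves $G_j$ and $F_j$. Using $G_j\ge0$ and $\cosh x-1\le x^2/2+x^4e^{|x|}$, we obtain

$$\begin{aligned}
\mathrm E\big[e^{\lambda(\pm Z_j-G_j)};F_j\big]
&=\mathrm E\big[e^{-\lambda G_j}\cosh(\lambda Z_j);F_j\big]\\
&\le\mathrm E\,e^{-\lambda G_j}+\mathrm E\big[\cosh(\lambda Z_j)-1;F_j\big]\\
&\le\exp\Big(-\lambda\mathrm EG_j+\tfrac{\lambda^2}2\mathrm E(G_j^2+Z_j^2)+O(K^{-2})\Big).
\end{aligned}\tag{9}$$

We also have $\sum_j\mathrm E(G_j^2+Z_j^2)\le2K(n+3)$. For $\delta=0$ this follows from (5). For $\delta=1$ the $j$th term is at most $(k+8)d_j\le2Kd_j$, since $K\ge6$.

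An error implies $\sum_j(\mathrm EG_j-G_j\pm Z_j)\ge n/2$, with the minus sign when $\delta=1$. Multiply (9) over the independent frequencies, apply Markov's inequality, and add (8) for each of the at most $n$ frequencies. The probability of error for this query is at most

$$\exp\Big(-\frac n{8K}+\frac{n+3}{16K}+O\Big(\frac n{K^2}\Big)\Big)+4ne^{-K/5}.$$

Since $n\le K^2/\gamma^2$, the ratio of this bound to $e^{-n/(16K)}$ is at most

$$\exp\Big(\frac3{16K}+O(\gamma^{-2})\Big)+4K^2e^{-K/5+K/16}.$$

Because $K\ge\gamma$, this is less than $4/3$ once $\gamma$ is a large enough absolute constant. Now apply (2). ∎

## References

[1] K. L. Clarkson, S. Ubaru, and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

[2] E. P. Frady, D. Kleyko, and F. T. Sommer. A theory of sequence indexing and working memory in recurrent neural networks. *Neural Computation*, 30(6):1449–1513, 2018.

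[3] D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16(4):643–660, 1971.

[4] A. Ganesan, H. Gao, S. Gandhi, E. Raff, T. Oates, J. Holt, and M. McLean. Learning with holographic reduced representations. arXiv:2109.02157, 2021.

[5] J. L. Horner and P. D. Gianino. Phase-only matched filtering. *Applied Optics*, 23:812–816, 1984.

[6] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

[7] J. Metcalfe Eich. A composite holographic associative recall model. *Psychological Review*, 89:627–661, 1982.

[8] B. B. Murdock. A theory for the storage and retrieval of item and associative information. *Psychological Review*, 89(6):609–626, 1982.

[9] T. A. Plate. Holographic reduced representations. *IEEE Transactions on Neural Networks*, 6(3):623–641, 1995.

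[10] A. Thomas, S. Dasgupta, and T. Rosing. A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research*, 72:215–249, 2021.

[11] J. J. Velasquez Olivera, C. K. Thomas, and W. Saad. Disentanglement with holographic reduced representations. arXiv:2606.09725, 2026.
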